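\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\e}{\mathrm{e}}

\begin{document}

\title{A short proof of Gy\H{o}ri's bound for signature
coding on the asynchronous OR channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $T$ frame asynchronous users share an OR channel, and
that at most $M$ of them are active within any window of one code
length. We give a short counting proof of Gy\H{o}ri's theorem that,
for fixed $M$ and $T\to\infty$, signatures of length
$(1+o(1))\,\e(M+1)^2\ln T$ suffice to identify and synchronize them.
\end{abstract}

\section{Introduction}

The noiseless multiple access OR channel goes back to Cohen, Heller
and Viterbi \cite{CHV}. In every time slot each of $T$ users
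supplies a bit, and the receiver sees only
\[
y=x_1\vee x_2\vee\dots\vee x_T .
\]
In \emph{signature coding} every user owns a single binary word of
length $n$. The user is \emph{active} while transmitting this word
and supplies 0's at all other times. The receiver has to find out
who transmitted (identification). If a transmission may start in any
slot, it also has to find out when (synchronization).

Gy\H{o}ri \cite{Gy} proved that, for fixed $M$ and $T\to\infty$, the
classical random coding bound for $M$ synchronous users remains
valid for asynchronous ones. Here, as in the union bounds of his
proof, $M$ limits the number of users active within a window of $n$
consecutive slots. His text also speaks of $M$ users per slot.
Remark~\ref{rem:slot} shows that his random code can fail under that
weaker restriction, and we do not claim the bound for it.

The difficulty is that a word may be partly covered by a delayed
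copy of itself, which makes its positions dependent. In \cite{Gy}
the bits are drawn independently and the covering probability is
computed exactly. This takes a conditional independence lemma, a
two-state recursion and the diagonalization of its matrix. The
resulting formula is then estimated, with a separate induction for
$M=1$.

We use words of constant weight $w$ and simply count the covered
ones. Such a word consists of arithmetic progressions, each of which
starts at a 1 sent by another user. It is therefore described by a
list of lengths adding up to $w$. One binomial coefficient then
bounds both identification and synchronization errors, for every
$M$.

\section{Synchronous access}

We identify the word of user $i$ with the set
\[
C_i\subseteq W=\{0,1,\dots,n-1\}
\]
of the positions of its 1's. Boolean sums become unions, and
covering becomes inclusion. We write $\log$ for $\log_2$, and
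$f\lesssim g$ if $\limsup_{T\to\infty}f/g\le1$.

\begin{definition}[Kautz and Singleton \cite{KS}]
The code $C_1,\dots,C_T$ is \emph{zero false drop} of order $M$ if
no $C_i$ lies in the union of at most $M$ of the other words.
\end{definition}

When at most $M$ users transmit and all start together, such a code
identifies them: their words are exactly those contained in the
output. Bounds on the length of these codes can be found in
\cite{DR,EFF,AZ,DRR,Ru,Fu}. Let $n_{\rm syn}(T,M)$ be the least
length that permits identification in this setting.

\begin{theorem}[Dyachkov and Rykov \cite{DR}]\label{thm:syn}
For fixed $M$ and $T\to\infty$,
\[
n_{\rm syn}(T,M)\lesssim \e\ln2\,(M+1)^2\log T .
\]
\end{theorem}

We do not use this theorem, but we follow a standard way of proving
it. Choose random words of weight $w$. Any $M$ of them occupy at
most $Mw$ positions, so they cover a further word with probability
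at most $(Mw/n)^w$, and a union bound finishes the proof. See
\cite{NR} for a version with one 1 in each block, and \cite{AZ,DRR}
for finer analyses of constant weight codes.

Shifted words have also been studied since \cite{Gy}; see De Marco
and Kowalski \cite{DK} and their references. The codes of \cite{DK}
isolate a word from cyclic shifts of \emph{other} words within
$O(M^2\log T)$ positions. That property does not concern shifts of
the word itself, and their bound does not give the constant above.

\section{Asynchronous access}

A transmission of user $i$ may now start in any slot $s\ge0$. It
lasts for the slots $W+s$ and puts 1's on $C_i+s$. A user may
transmit repeatedly, but its own transmissions do not overlap. We
assume that
\begin{quote}
$(\ast)$ every window of $n$ consecutive slots meets transmissions
of at most $M$ different users.
\end{quote}
Let $n_{\rm asyn}(T,M)$ be the least length of a code for which,
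under $(\ast)$, the output always determines the sender and the
starting slot of every transmission.

\begin{theorem}[Gy\H{o}ri \cite{Gy}]\label{thm:asyn}
Under $(\ast)$, for fixed $M\ge1$ and $T\to\infty$,
\[
n_{\rm asyn}(T,M)\lesssim \e\ln2\,(M+1)^2\log T .
\]
\end{theorem}

We use the sliding window decoder of \cite{Gy}. For $t=0,1,\dots$ it
declares that user $i$ starts at $t$ if the output contains $C_i+t$,
unless it has declared a start of $i$ in one of the preceding $n-1$
slots.

As long as its earlier decisions are correct, this decoder misses no
start. So its first error, if there is one, declares a start at some
time $t$ for a user $i$ who has no start in $(t-n,t]$. Move the
origin of time to $t$. Then
\begin{equation}\label{eq:cover}
C_i\subseteq Y\cup(C_i+d),
\end{equation}
where $Y\subseteq W$ is the set of slots of the window in which
other users send a 1, and $1\le d\le n$. If $i$ really starts later
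in the window (false synchronization), $d$ is the time of that
start. Otherwise (false identification) we put $d=n$.

Call a code \emph{bad} if \eqref{eq:cover} holds for some $i$, some
$d\in\{1,\dots,n\}$ and some $Y$ produced by at most $M$ users other
than $i$. With a code that is not bad, the decoder never errs under
$(\ast)$.

\begin{lemma}\label{lem:count}
Let $Y$ be a finite set of integers, and let $d,w$ be positive
integers. At most $\binom{|Y|+w}{w}$ sets $X$ of $w$ integers
satisfy $X\subseteq Y\cup(X+d)$.
\end{lemma}

\begin{proof}
Partition $X$ into maximal progressions $x,x+d,x+2d,\dots$\,. The
first term of each is not in $X+d$, so it is in $Y$. For $y\in Y$
let $r_y$ be the length of the progression that starts at $y$, or 0
if none does. The numbers $r_y$ determine $X$ and add up to $w$.
There are $\binom{|Y|+w}{w}$ lists of $|Y|$ nonnegative integers
with sum at most $w$.
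\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:asyn}]
Fix $\delta>0$, let $T>M$, and put
\[
w=\lceil(1+\delta)(M+1)\ln T\rceil,\qquad
n=\lceil \e(M+1)w\rceil .
\]
Choose $C_1,\dots,C_T$ independently and uniformly among the
$w$-element subsets of $W$.

Fix $i$, $d$, a set of $M$ other users (some possibly silent), and
the starting slots of their transmissions that meet $W$. A user has
at most one start in $(-n,0)$ and at most one in $[0,n)$, so there
are at most $T^{M+1}(n+1)^{2M+1}$ such choices.

The starts of a user are at least $n$ apart, so each 1 of its word
falls into $W$ at most once. Hence $|Y|\le Mw$. Since $Y$ is
independent of $C_i$, Lemma~\ref{lem:count} shows that
\eqref{eq:cover} has probability at most
\[
\binom{(M+1)w}{w}\bigg/\binom{n}{w}
\le\left(\frac{(M+1)w}{n}\right)^{w}\le \e^{-w}.
\]
Summing over the choices, we get
\begin{align*}
\mathbf{P}\{\text{the code is bad}\}
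&\le T^{M+1}(n+1)^{2M+1}\e^{-w}\\
&\le (n+1)^{2M+1}\,T^{-\delta(M+1)},
\end{align*}
which tends to 0 because $n=O(\log T)$. Thus for all large $T$ there
is a code that is not bad and has length
\[
n=(1+\delta+o(1))\,\e\ln2\,(M+1)^2\log T .
\]
Letting $\delta\to0$ proves the theorem.
\end{proof}

The two remarks below compare the result with \cite{Gy} and are not
part of the proof.

\begin{remark}
Our codes avoid every event counted in \cite[Lemmas 1 and 4]{Gy}.
These are the covering of a word by $M$ shifted other words, and by
its own delayed copy together with $M-1$ shifted other words. Cyclic
shifts of the other words are included, as two consecutive
transmissions.

In fact we have allowed one user more than $(\ast)$ requires. Under
$(\ast)$, if $d<n$ then $|Y|\le(M-1)w$, and if $d=n$ then
$C_i\subseteq Y$. In both cases at most $\binom{Mw}{w}$ words are
covered. So $n=\lceil \e Mw\rceil$ is enough, and $(M+1)^2$ in
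Theorem~\ref{thm:asyn} can be replaced by $M(M+1)$.
\end{remark}

\begin{remark}\label{rem:slot}
Suppose only that at most $M$ users are active in each single slot.
A transmission that meets a window contains its first or its last
slot. So $(\ast)$ holds with $2M$ in place of $M$, and
Theorem~\ref{thm:asyn} gives the bound $\e\ln2\,(2M+1)^2\log T$.

The factor $(M+1)^2$ is proved for such traffic neither here nor in
\cite{Gy}, where only $M$ words per window are counted. Indeed, the
random code of \cite{Gy} fails for it when $M=2$. That code has
independent bits, equal to 1 with probability $1/3$, and length
$n\sim9\e(1+\delta)\ln T$, so $T>\e^{0.04n}$ for small $\delta$ and
large $T$. Ignoring rounding, consider these events for a random
word:
\begin{itemize}
\item it has $n/9$ ones in each half;
\item it covers 70\% of $n/9$ prescribed positions;
\item it covers all of $n/30$ prescribed positions.
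\end{itemize}
By Stirling's formula their probabilities are $\e^{-cn+o(n)}$, with
$c$ equal to
\[
D(\tfrac29\|\tfrac13),\qquad
\tfrac19D(\tfrac7{10}\|\tfrac13),\qquad
\tfrac1{30}\ln3
\]
respectively, where $D$ is the binary divergence in nats. All three
values are below $0.037$. Now search five disjoint groups of $T/5$
users in turn. With probability tending to 1 we find a word of the
first kind, two words whose second halves together cover its first
half, and two words whose first halves together cover its second
half. Let the former pair end, and the latter pair begin, in the
middle of a window. No slot has more than two active users, yet the
word of a silent user is covered.
\end{remark}

\section{Conclusions}

For random words of constant weight, a delayed copy of a word costs
no more in the counting bound than one additional user. This
observation and one union bound give Gy\H{o}ri's theorem, with the
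same constant and the same decoder, for any fixed bound $M$ on the
number of users active within a window.

\begin{thebibliography}{11}

\bibitem{CHV} A.~R. Cohen, J.~A. Heller and A.~J. Viterbi, ``A new
coding technique for asynchronous multiple access communication,''
\emph{IEEE Trans. Commun. Technol.}, vol.~19, pp.~849--855, 1971.

\bibitem{Gy} S.~Gy\H{o}ri, ``Signature coding for OR channel with
asynchronous access,'' arXiv:cs/0508025, 2005.

\bibitem{KS} W.~H. Kautz and R.~C. Singleton, ``Nonrandom binary
superimposed codes,'' \emph{IEEE Trans. Inform. Theory}, vol.~10,
pp.~363--377, 1964.

\bibitem{DR} A.~G. Dyachkov and V.~V. Rykov, ``A survey of
superimposed code theory,'' \emph{Probl. Control Inform. Theory},
vol.~12, no.~4, 1983.

\bibitem{EFF} P.~Erd\H{o}s, P.~Frankl and Z.~F\"uredi, ``Families of
finite sets in which no set is covered by the union of $r$ others,''
\emph{Israel J. Math.}, vol.~51, pp.~79--89, 1985.

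\bibitem{AZ} N.~Q. A and T.~Zeisel, ``Bounds on constant weight
binary superimposed codes,'' \emph{Probl. Control Inform. Theory},
vol.~17, pp.~223--230, 1988.

\bibitem{DRR} A.~G. Dyachkov, V.~V. Rykov and A.~M. Rashad,
``Superimposed distance codes,'' \emph{Probl. Control Inform.
Theory}, vol.~18, pp.~237--250, 1989.

\bibitem{Ru} M.~Ruszink\'o, ``On the upper bound of the size of the
$r$-cover-free families,'' \emph{J. Combin. Theory Ser. A}, vol.~66,
pp.~302--310, 1994.

\bibitem{Fu} Z.~F\"uredi, ``On $r$-cover-free families,''
\emph{J. Combin. Theory Ser. A}, vol.~73, pp.~172--173, 1996.

\bibitem{NR} H.~Q. Ngo and A.~Rudra, ``Probabilistic upper bounds,''
lecture notes for CSE 709, Compressed Sensing and Group Testing,
SUNY at Buffalo, 2011.

\bibitem{DK} G.~De Marco and D.~R. Kowalski, ``Ultra-resilient
superimposed codes: near-optimal construction and applications,''
arXiv:2506.13489, 2025.

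\end{thebibliography}

\end{document}
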